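# An approximation scheme with resource augmentation for two-dimensional generalized cost variable sized bin packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized cost variable sized bin packing, the input lists bin types, each with a capacity and an unrelated cost. Epstein and Levin gave an asymptotic approximation scheme in one dimension. In higher dimensions the types can be incomparable, and the constant factor guarantees known for vectors restrict the number of types.

We study the problem with no restriction on the types or their costs. Our main result covers both two-dimensional vectors and rectangles without rotations. For every fixed $\varepsilon>0$, we find in polynomial time a packing into bins enlarged by a factor of $1+\varepsilon$ in both coordinates, whose cost is at most $1+\varepsilon$ times the optimal cost for the original bins. There is no additive term. Without enlarging the bins, we obtain a $(3+\varepsilon)$-approximation for two-dimensional vectors, and randomized constant factor approximations for rectangles and for three-dimensional vectors. Unless $\mathcal P=\mathcal{NP}$, the scheme for vectors needs the enlargement and does not extend to four dimensions.

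## 1 Introduction

Containers are usually sold in many sizes, at prices that are not proportional to size. Friesen and Langston [13] studied bin packing with several bin sizes, and Murgolo [18] extended the asymptotic approximation scheme (APTAS) of [12] to that model. Epstein and Levin [10] allowed arbitrary costs and made the list of bin types a part of the input. They obtained an APTAS, and later a fully polynomial one [11].

Many containers have more than one capacity. A server offers processing power and memory, and a sheet of material has a width and a height. We ask whether an arbitrary price list can still be handled in these cases.

The input consists of $n$ items with sizes $s_j\in\mathbb Q_{>0}^d$ and a *catalog* of $r$ bin types. Type $i$ has a capacity $b_i\in\mathbb Q_{>0}^d$, a rational cost $c_i>0$, and an unlimited supply. Superscripts denote coordinates, and vectors are compared coordinatewise. We consider two versions.

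- In the *vector version*, a set $J$ of items *fits* in $b$ if $\sum_{j\in J}s_j\le b$.
- In the *rectangle version* (see [21]), $d=2$, and $J$ fits in $b$ if its rectangles can be placed, without rotation or overlap, in a $b^1\times b^2$ rectangle.

A solution partitions the items into sets and buys, for each set, a bin in which it fits. The minimum total cost is denoted by OPT. A solution is *$\alpha$-augmented* if a set assigned to a bin of type $i$ is only required to fit in $\alpha b_i$. The value OPT always refers to solutions without augmentation.

Even with one bin type, neither version has an APTAS for $d=2$ unless $\mathcal P=\mathcal{NP}$ [1, 22]. With one bin type and $(1+\varepsilon)$-augmentation, both have approximation schemes [1, 2]. Bonifaci and Wiese [4] gave a scheme for scheduling vectors on a constant number of machine types. Khuller, Li and Saha [16] gave one for one-dimensional related machines with activation costs.

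The closest work is that of Patt-Shamir and Rawitz [20]. For vectors of fixed dimension, in a model that also allows alternative sizes for an item, they find a solution of cost at most
$$(\ln 2d+1)\,\mathrm{OPT}+\sum_i c_i+\max_i c_i .$$
They deduce a constant ratio when $r=O(\log n)$. For an unrestricted catalog and $d\ge2$, we know of no earlier ratio better than the $O(\log n)$ that follows from set cover.

The term $\sum_i c_i$ is the main obstacle. In one dimension the types are totally ordered, so the catalog can be thinned until its costs form a geometric sequence [10]. In two dimensions there may be arbitrarily many incomparable types of equal cost, and an optimal solution may use each of its types only once.

We prove the following results.

1. For $d=2$, in both versions and for every fixed $\varepsilon>0$, a $(1+\varepsilon)$-augmented solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in deterministic polynomial time (Theorem 9).
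2. Without augmentation, two-dimensional vectors admit a $(3+\varepsilon)$-approximation (Theorem 11). Rectangles and three-dimensional vectors admit randomized algorithms of expected cost $O(\mathrm{OPT})$ (Theorem 14).
3. Unless $\mathcal P=\mathcal{NP}$, no ratio below $3/2$ is possible for two-dimensional vectors without augmentation, even with an additive constant, and the first result fails for four-dimensional vectors (Propositions 15 and 16).

The main new ingredient is a decomposition (Lemma 2). At a small loss in cost and capacity, the items, sorted by aspect ratio, can be cut into intervals so that each interval needs only $O(\log n)$ totally ordered families of types. The expensive bins of such an interval can then be described with $O(\log n)$ bits in total. The decomposition plays the role that nice solutions play in [10]. Locality in the aspect ratio also appears in the quasi-polynomial scheme of [3] for scheduling with processing times of rank two.

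**Outline.** Section 2 proves the decomposition, and Section 3 sketches the scheme. Section 4 discretizes the contents of a single bin. The scheme is stated in Section 5 and analyzed in Section 6. Section 7 treats packing without augmentation, Section 8 gives the lower bounds, and Section 9 lists open questions.

Throughout, $\varepsilon\le\frac1{100}$ is fixed, $\frac1\varepsilon$ is an integer, and $\lambda=1+\varepsilon$. In Sections 2–6, hidden constants may depend on $\varepsilon$ and $d$.

## 2 Some reductions

We solve a slightly more general problem, in which item $j$ may be *rejected* at a penalty $p_j\in(0,\infty]$ that is added to the cost. Infinite penalties give the original problem. An instance is feasible exactly when every item has a finite penalty or fits in some type, and we assume that this holds for the input.

In both versions, fitting is preserved by deleting items, by enlarging the bin, and by rescaling an axis. A single item $j$ fits in $b$ exactly when $s_j\le b$. Moreover, if $J$ fits in $b$ and $J'$ fits in $b'$, then $J\cup J'$ fits in $b+b'$. For rectangles, this follows by placing the two packings corner to corner.

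**Lemma 1** *At the loss of a factor of $\lambda$ in the cost and in the augmentation, we may assume that all costs and all coordinates of capacities are integer powers of $\lambda$.*

**Proof.** Round these numbers up. The optimal cost grows by a factor of at most $\lambda$. An $\alpha$-augmented solution of the rounded instance is a $\lambda\alpha$-augmented solution of the original one, at no greater cost. ■

For the rest of this section let $d=2$ and $\Lambda=n/\varepsilon$. Number the items in non-decreasing order of $s_j^1/s_j^2$. An *interval* is a set of consecutive items.

Two types $i,t$ are *close* if $\Lambda^{-2}<b_i^k/b_t^k<\Lambda^2$ for at least one $k\in\{1,2\}$. For a set $T$ of types, let $\mathcal C(T)$ be the catalog of all types that are close to a member of $T$, with their capacities multiplied by $\lambda$. Let $\mathrm{OPT}(I,T)$ be the optimal cost for the item set $I$ and the catalog $\mathcal C(T)$.

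**Lemma 2** *There are a partition of the items into intervals $I_1,I_2,\ldots$ and sets $T_1,T_2,\ldots$ of at most $\frac6\varepsilon+6$ types each, such that $\sum_h \mathrm{OPT}(I_h,T_h)\le\lambda\,\mathrm{OPT}$.*

**Proof.** For a positive vector $v$, put
$$X(v)=\log_\Lambda v^1,\qquad Y(v)=\log_\Lambda v^2,\qquad \theta(v)=X(v)-Y(v).$$
We apply this notation to a bin through its capacity. Call $v$ *negligible* for $b$ if $v\le b/\Lambda$, that is, if $X(v)\le X(b)-1$ and $Y(v)\le Y(b)-1$.

We modify an optimal solution, moving an item only into a bin for which it is negligible. The items moved into a bin of capacity $b$ have total size at most $nb/\Lambda=\varepsilon b$, so its contents always fit in $\lambda b$. Each of its items also satisfies $s_j\le b$. Rejected items stay rejected. If the solution has no bins, the lemma is trivial.

*Removing bins.* While some bin $A$ is negligible for another bin $B$, move all items of $A$ to $B$ and discard $A$. Afterwards no bin is negligible for another.

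*Grouping bins.* Choose an inclusion-wise maximal set of bins, any two of which differ by at least 2 in $X$ and by at least 2 in $Y$. List them as $B_1,\ldots,B_m$ in increasing order of $X$. Since none is negligible for another,
$$X(B_{k+1})\ge X(B_k)+2,\qquad Y(B_{k+1})\le Y(B_k)-2 .$$
In particular, $\theta(B_k)$ increases with $k$. By maximality, every bin is close to some $B_k$. Partition the bins into groups $G_1,\ldots,G_m$ so that $B_k\in G_k$ and every bin of $G_k$ is close to $B_k$.

We claim that every $A\in G_k$ satisfies
$$X(A)\le X(B_\ell)-1\ \text{ for }\ell\ge k+3,\qquad Y(A)\le Y(B_\ell)-1\ \text{ for }\ell\le k-3. \tag{1}$$
By symmetry it suffices to prove the first statement. It is immediate if $|X(A)-X(B_k)|<2$. Otherwise,
$$Y(A)>Y(B_k)-2\ge Y(B_{k+2})+2 .$$
As $B_{k+2}$ is not negligible for $A$, this gives $X(A)<X(B_{k+2})+1\le X(B_\ell)-1$.

*Moving items.* Let $\zeta(j)\in\{0,\ldots,m\}$ be the number of indices $\ell$ with $\theta(B_\ell)\le\theta(s_j)$. This is a non-decreasing function of $j$. Consider an item $j$ in a bin $A\in G_k$, and write $\zeta=\zeta(j)$.

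If $\zeta\ge k+3$, then (1) gives $X(s_j)\le X(A)\le X(B_\zeta)-1$. Therefore
$$Y(s_j)=X(s_j)-\theta(s_j)\le X(B_\zeta)-1-\theta(B_\zeta)=Y(B_\zeta)-1 .$$
So $j$ is negligible for $B_\zeta$, and we move it there.

If $\zeta\le k-4$, then (1) gives $Y(s_j)\le Y(B_{\zeta+1})-1$. Together with $\theta(s_j)<\theta(B_{\zeta+1})$, this shows that $j$ is negligible for $B_{\zeta+1}$, and we move it there.

Now every packed item $j$ lies in a group $G_k$ with $|k-\zeta(j)|\le3$.

*Cutting.* We use the shifting technique of [14]. Let $q=6/\varepsilon$, and cut the integers into blocks of $q$ consecutive numbers, with one of the $q$ possible offsets. A block $H$ defines the interval $I=\{j:\zeta(j)\in H\}$. The packed items of $I$ lie in the groups whose indices are within distance 3 of $H$. There are at most $q+6$ such groups. Let $T$ consist of the types of their bins $B_k$. A fresh copy of these groups, together with the penalties paid for items of $I$, bounds $\mathrm{OPT}(I,T)$.

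The group $G_k$ is copied once for each block that meets $\{k-3,\ldots,k+3\}$. There are two such blocks for six offsets, and one for every other offset. Hence the total cost, averaged over the offsets, is at most $(1+6/q)\mathrm{OPT}=\lambda\,\mathrm{OPT}$. ■

## 3 Outline of the scheme

A *chain* is a set of types whose capacities are totally ordered. For $d=2$, types that agree in one coordinate form a chain. By Lemma 1, each catalog $\mathcal C(T)$ of Lemma 2 is therefore a union of at most
$$2\left(\tfrac6\varepsilon+6\right)(4\log_\lambda\Lambda+1)=O(\log n) \tag{2}$$
chains. The number of its types may still be large.

We solve instances with $L$ chains in time $2^{O(L)}$ times a polynomial. The contents of a bin are described by one of a constant number of layouts. A type is called cheap if its cost is at most a small multiple of $\mathrm{OPT}/L$. A linear program chooses the numbers of cheap bins, and these can be rounded up because costs decay geometrically along a chain. The remaining bins and their layouts are guessed. A matching then assigns the items.

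Finally, a shortest path computation finds the best partition into intervals.

## 4 Layouts

In this section the axes are scaled so that the bin has capacity $\mathbf 1=(1,\ldots,1)$.

A *container* is a function that gives every possible item a *weight* in $(0,\infty]$. Items that do not fit in $\mathbf 1$ always have infinite weight, as do items for which no weight is specified below. The *load* of a set, or of a collection of fractions of items, is its total weight. A set of items of finite weight is *admissible* for a container if it is empty, or if deleting a suitable item leaves a load strictly below 1.

A *slot* is a container whose finite weights all equal 1. An admissible set for a slot has at most one item.

A *layout* is a finite list of containers. A finite family of layouts is *complete* if it has the following two properties.

- **(L1)** Every set that fits in $\mathbf 1$ can be assigned fractionally to the containers of some layout of the family, with load at most 1 in each container.
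- **(L2)** If each container of a layout of the family receives an admissible set, then the union of these sets can be packed in $(1+10\varepsilon)\mathbf 1$ in polynomial time.

The next two lemmas adapt standard discretizations. See [4] for vectors and [1, 15] for rectangles.

**Lemma 3** *The vector version has a complete family that depends only on $\varepsilon$ and $d$.*

**Proof.** Let $D=(d/\varepsilon)^d$ and $\eta=\varepsilon/D$, and write $\|u\|$ for the maximum norm. An item $u$ is *large* if $\|u\|>\eta$, and *small* otherwise. The *direction* of a small item is $u/\|u\|$ with its coordinates rounded up to multiples of $\varepsilon/d$. There are at most $D$ directions.

A layout has at most $d/\eta$ slots. Each is specified by a non-negative vector $v$ of multiples of $\varepsilon\eta/d$, and accepts the items $u\le v$. The layout also has at most one container for each direction $g$. This container is specified by a positive multiple $t_g$ of $\eta$, and gives the weight $\|u\|/t_g$ to small items of direction $g$. We take all layouts that satisfy
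$$\sum v+\sum_g t_g\,g\le(1+3\varepsilon)\mathbf 1 .$$

For (L1), note that the norms in a fitting set sum to at most $d$. Rounding its large items up to slots thus adds at most $\varepsilon$ to each coordinate of the total. Replacing each small item $u$ by $\|u\|g$, where $g$ is its direction, adds at most $\varepsilon$. Rounding the total norm of each direction up to a multiple of $\eta$ adds at most $D\eta=\varepsilon$.

For (L2), an admissible set of direction $g$ has total size at most $(t_g+\eta)g$. So the total size of all items is at most $(1+4\varepsilon)\mathbf 1$. ■

For rectangles we use two standard properties of Next Fit Decreasing Height (NFDH) [1, 9].

- Items of width at most 1, height at most $h$ and total area $a$ are packed in a strip of width 1 and height $2a+h$.
- If all sides are at most $\mu\le\min\{W,H\}$, then NFDH packs into a $W\times H$ box either all the items, or items of total area at least $(W-\mu)(H-\mu)$.

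**Lemma 4** *The rectangle version has a complete family that depends only on $\varepsilon$.*

**Proof.** For a number $\eta\le\varepsilon$ whose inverse is an integer, put
$$\gamma=\frac{\varepsilon\eta}2,\quad G=\frac\lambda\gamma,\quad N_0=3G^22^{G^2},\quad N=N_0+(2N_0+1)^2,\quad \mu(\eta)=\frac{\gamma}{8N}.$$
Then $G$ and $1/\mu(\eta)$ are integers. Let $\eta_0=\varepsilon$ and $\eta_{t+1}=\mu(\eta_t)$.

A layout chooses $t\in\{0,\ldots,\frac2\varepsilon-1\}$, which fixes $\eta=\eta_t$ and $\mu=\eta_{t+1}$. It also chooses at most $N$ non-overlapping boxes in $[0,\lambda]^2$, with corners on the grid of step $\mu$. A $W\times H$ box is a container of one of four kinds, which weigh a $w\times h$ item as follows.

| Kind | Condition | Weight |
|---|---|---|
| slot | $w\le W,\ h\le H$ | $1$ |
| horizontal box | $w\le W,\ h\le\mu$ | $h/H$ |
| vertical box | $w\le\mu,\ h\le H$ | $w/W$ |
| area box | $w,h\le\mu$ | $wh/(WH)$ |

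There is also one *spare* container, which gives the weight $wh/(2\varepsilon)$ to items with $\min\{w,h\}\le\eta$.

*Proof of (L2).* From each non-empty box other than a slot, set aside one item so that the load drops below 1. Stack the remaining items of the horizontal and vertical boxes. Fill the area boxes by NFDH, and set aside what is not packed.

The area set aside is at most $8\mu$ per box, and $8N\mu\le\varepsilon$. The spare container holds an area of at most $3\varepsilon$. Thus the unpacked items have total area at most $4\varepsilon$, and each has a side of length at most $\varepsilon$. Those of height at most $\varepsilon$ fit in a $1\times9\varepsilon$ strip above $[0,\lambda]^2$. The others fit in a $9\varepsilon\times1$ strip to its right.

*Proof of (L1).* Fix a packing in the unit square. An item has a side in $(\eta_{t+1},\eta_t]$ for at most two values of $t$. Choose $t$ for which such items have total area at most $\varepsilon$, and assign them to the spare container. Every other item is *big* ($w,h>\eta$), *wide* ($w>\eta$, $h\le\mu$), *tall* ($w\le\mu$, $h>\eta$), or *small* ($w,h\le\mu$).

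Dilate the packing by $\lambda$, and draw the $G\times G$ grid of step $\gamma$. A side longer than $\eta$ gains at least $2\gamma$. We can therefore shrink it until both ends lie on grid lines, while keeping at least its original length. Call the resulting rectangle the *frame* of the item.

The frames of big items are unions of grid cells, and they become slots. A wide frame that meets the interior of a cell spans its width, and a tall frame spans its height. Hence no cell is met by both a wide and a tall frame.

Consider one row of the grid. A generic horizontal line in this row meets the wide frames in a set of non-overlapping grid intervals, which we call its *profile*. There are at most $2^{G^2}$ profiles. Divide the row into layers, one per profile, where the height of a layer is the measure of the set of lines with that profile. In each layer of positive height, create a horizontal box over each interval of its profile. Distribute each wide item among these boxes in proportion to the slices of its frame that they represent.

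All loads are at most 1. The new boxes lie in cells met by wide frames, and their total area equals that of the wide frames. Treat the tall frames in the same way, column by column.

We now have at most $N_0$ non-overlapping boxes. The uncovered area is at least the area of the small items. Extending all sides of the boxes cuts the uncovered region into at most $(2N_0+1)^2$ area boxes. Distribute the small items among them in proportion to their areas.

Finally, shrink all boxes to the grid of step $\mu$, discarding those that vanish. As $\mu$ divides $\gamma$, this does not change the slots, the widths of horizontal boxes, or the heights of vertical boxes. To restore the load of a box to at most 1, it suffices to remove fractions of items of total area at most $8\mu$. Move these fractions to the spare container. It then holds an area of at most $\varepsilon+8N\mu\le2\varepsilon$. ■

From now on, $K$ denotes the number of layouts in the relevant family.

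## 5 The main scheme

We first describe a procedure for a feasible instance whose catalog is given as a union of $L\ge1$ chains, and whose costs are powers of $\lambda$. The procedure applies to rectangles and to vectors of any fixed dimension.

In each chain, keep only one largest type of each cost. This does not change the optimal cost. A *pattern* $\pi$ is a type together with a layout, and $c_\pi$ is the cost of its type. Containers of different patterns are regarded as distinct. For a container $\kappa$ of $\pi$, let $a_{j\kappa}$ be the weight of item $j$ after the capacity of the type is scaled to $\mathbf 1$.

The optimal cost is at least the smallest cost or penalty, and at most $n$ times the largest finite one. We try all powers of two $Z$ between the first bound and twice the second. For each $Z$, put
$$\delta=\frac{\varepsilon^2}{4K},\qquad U=\frac{\delta Z}{L}.$$
A type or pattern is *cheap* if its cost is at most $U$, and *expensive* otherwise. A *guess* assigns a non-negative integer $y_\pi$ to every expensive pattern, so that $\sum c_\pi y_\pi\le Z$.

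For every guess we solve the following linear program. The guessed values are fixed, and variables with an infinite coefficient are omitted.
$$
\begin{aligned}
\min\quad&\sum_\pi c_\pi y_\pi+\sum_j p_jz_j\\
\text{s.t.}\quad&z_j+\sum_\kappa x_{j\kappa}=1&&\text{for every item }j,\\
&\sum_j a_{j\kappa}x_{j\kappa}\le y_\pi&&\text{for every pattern }\pi\text{ and container }\kappa\text{ of }\pi,\\
&y_\pi\le n&&\text{for every cheap pattern }\pi,\\
&x,y,z\ge0 .
\end{aligned}\tag{3}
$$
If (3) is feasible, we open $\lceil y_\pi\rceil$ bins of each pattern $\pi$ and assign the items by the matching of Lemma 7 below. The procedure returns the cheapest solution found.

Listing the expensive bins by name could take $\Theta(L\log r)$ bits, which is too many. We use a shorter encoding, in the spirit of the guessing steps of Chekuri and Khanna [7].

**Lemma 5** *For each $Z$ there are $2^{O(L)}$ guesses, and they can be listed in time $2^{O(L)}$ times a polynomial.*

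**Proof.** An expensive type has *level* $h\ge1$ if its cost is the $h$-th smallest power of $\lambda$ exceeding $U$. A type is determined by its chain and its level. A type of level $h$ costs more than $U\lambda^{h-1}\ge\varepsilon hU$. So the levels of all bins of a guess sum to at most $Z/(\varepsilon U)=L/(\varepsilon\delta)$.

Write down the bins chain by chain, with a separator after each chain. Represent a bin of level $h$ by $h$ tally marks followed by the name of its layout. The resulting word determines the guess. It has length at most $L+2L/(\varepsilon\delta)$, over an alphabet of $K+2$ symbols. ■

We can now state the scheme for $d=2$.

1. Apply Lemma 1 and sort the items by aspect ratio.
2. Build a directed graph on $\{0,\ldots,n\}$, in which an edge $(u,v)$ with $u<v$ stands for the interval $I=\{u+1,\ldots,v\}$.
3. For each edge and each set $T$ of at most $\frac6\varepsilon+6$ types, run the procedure on $I$ and $\mathcal C(T)$, provided that this instance is feasible. The length of the edge is the least cost obtained, or $\infty$ if there is none.
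4. Find a shortest path from $0$ to $n$, and output the union of the solutions of its edges.

The procedure is called at most $n^2(r+1)^{6/\varepsilon+6}$ times. By (2), each call has $L=O(\log n)$. Lemma 5 therefore gives the following.

**Corollary 6** *For fixed $\varepsilon$, the scheme runs in polynomial time.*

## 6 Analysis

The first lemma uses the rounding method of Shmoys and Tardos [23].

**Lemma 7** *Given a feasible solution of (3), we can find in polynomial time a $(1+10\varepsilon)$-augmented solution that uses at most $\lceil y_\pi\rceil$ bins of each pattern $\pi$ and pays penalties of at most $\sum_jp_jz_j$.*

**Proof.** Divide each $x_{j\kappa}$ equally among the copies of $\kappa$ in the opened bins. Each copy then has load at most 1. For each copy, list the positive fractions assigned to it in non-increasing order of $a_{j\kappa}$. Cut the list into consecutive *portions*, splitting a fraction where necessary. The fractions in each portion sum to 1, except that the last sum may be any number in $(0,1]$.

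Form a bipartite graph that joins each item, at cost zero, to the portions in which it appears. If $p_j$ is finite, also join item $j$ to a private vertex at cost $p_j$. The fractions and the values $z_j$ form a fractional matching that covers all items. Hence we can find an integral matching that covers all items and costs at most $\sum_jp_jz_j$. Items matched to their private vertices are rejected.

In any copy of a container, the item matched to portion $t+1$ weighs at most the load of portion $t$. So the items matched to portions other than the first have total weight at most the load of all portions but the last. This is strictly below 1, as the last portion has positive load. Every copy thus receives an admissible set, and (L2) gives the packing. ■

**Lemma 8** *The procedure returns a $(1+10\varepsilon)$-augmented solution whose cost is at most $\lambda$ times the optimal cost of its instance.*

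**Proof.** Let $C$ be this optimal cost, and consider the value $Z$ with $C\le Z<2C$. Apply (L1) to every bin of an optimal solution, and let $y_\pi$ count the bins of pattern $\pi$. This gives a guess for which (3) has value at most $C$.

Only the cheap patterns are rounded up. The cheap types of a chain have distinct powers of $\lambda$ as costs, so these costs sum to at most $U\lambda/\varepsilon\le 2U/\varepsilon$. Rounding up therefore adds at most
$$K\cdot L\cdot\frac{2U}{\varepsilon}=\frac{2K\delta Z}{\varepsilon}=\frac{\varepsilon Z}{2}\le\varepsilon C .$$
The claim follows from Lemma 7. ■

**Theorem 9** *For two-dimensional vectors and for rectangles without rotations, with an arbitrary catalog and for every fixed $\varepsilon>0$, a $(1+\varepsilon)$-augmented solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in deterministic polynomial time. This also holds with rejection penalties.*

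**Proof.** The intervals of Lemma 2 form a path from $0$ to $n$. By Lemmas 1, 2 and 8, its length is at most $\lambda^3\mathrm{OPT}\le(1+4\varepsilon)\mathrm{OPT}$, where OPT refers to the original instance.

Capacities are multiplied by at most $\lambda$ in Lemma 1, by $\lambda$ in the definition of $\mathcal C(T)$, and by $1+10\varepsilon$ in Lemma 8. The product is at most $1+13\varepsilon$. Running the scheme with a sufficiently small parameter proves the theorem, by Corollary 6. ■

The procedure alone also gives a result in every fixed dimension. Let $\Delta=\max_{i,t,k}b_i^k/b_t^k$.

**Corollary 10** *For vectors of any fixed dimension $d$, the guarantee of Theorem 9 can be achieved in time $2^{O((1+\log\Delta)^{d-1})}$ times a polynomial. This is quasi-polynomial when $\Delta$ is polynomially bounded.*

**Proof.** After Lemma 1, each coordinate of the capacities takes at most $2+\log_\lambda\Delta$ values. Types that agree in their first $d-1$ coordinates form a chain. Apply Lemmas 5 and 8. ■

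## 7 Packing without augmentation

In this section the input has no penalties.

**Theorem 11** *For every fixed $\varepsilon>0$, the two-dimensional vector version has a polynomial time $(3+\varepsilon)$-approximation without augmentation.*

**Proof.** We first show that a set that fits in $(1,1)$ can be split into at most three parts, each of which is a single item or fits in $(\frac56,\frac56)$.

Numbers that are at most $\frac23$ and sum to at most 1 can be split into two parts of sum at most $\frac23$. Indeed, take one number that is at least $\frac13$, or, if there is none, collect numbers until their sum reaches $\frac13$ or they run out.

Call an item *heavy* in a coordinate if it exceeds $\frac23$ there. Each coordinate has at most one heavy item. There are three cases.

- Both coordinates have a heavy item. Make each heavy item a part. The rest fits in $(\frac13,\frac13)$.
- Only one coordinate has a heavy item. Make that item a part, and split the rest in two according to the other coordinate.
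- No item is heavy. Collect items until their sum reaches $\frac16$ in some coordinate, or until they run out. This part fits in $(\frac56,\frac56)$. Any remaining items sum to at most $\frac56$ in that coordinate, and we split them in two according to the other one.

Now multiply all capacities by $\frac56$, and let $p_j$ be the least cost of an original type in which item $j$ fits. By the splitting above, the new instance has optimal cost at most $3\,\mathrm{OPT}$. Apply Theorem 9 with the parameter $\min\{\varepsilon/3,1/5\}$. The resulting bins respect the original capacities, and each rejected item $j$ can be given its own bin at cost $p_j$. ■

For rectangles and three-dimensional vectors we round a linear program instead. This leads to a covering problem with three geometric conditions and a fourth condition on the cost. We solve it by quasi-uniform sampling, due to Varadarajan [24] and to Chan, Grant, Könemann and Sharpe [6], with one added step that removes the fourth condition. The counting bound that we need is of a standard kind [8], and we include a short proof.

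**Lemma 12** *Given $N$ labelled points in $\mathbb R^3$, not necessarily distinct, and an integer $M\ge1$, at most $9NM^2$ sets of exactly $M$ of these points have the form $\{e:e\ge w\}$ with $w\in\mathbb R^3$.*

**Proof.** Write $u\to v$ if $v$ is at least $u$ in two or more coordinates, and at most $M$ points dominate the coordinatewise minimum $\min(u,v)$. We allow $u=v$.

Fix $u$ and a pair of coordinates. Among the points $v$ with $u\to v$ that are at least $u$ in this pair, let $v^*$ have the least remaining coordinate. All of these points dominate $\min(u,v^*)$, so there are at most $M$ of them. Thus every out-degree is at most $3M$.

A set of the stated form is determined by its coordinatewise minimum, and hence by three of its members, possibly repeated. Any two members are related by $\to$ in some direction, so these three can be ordered as a walk of length two. There are at most $N(3M)^2$ such walks. ■

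**Lemma 13** *Suppose that each type $i$ has a point $e_i\in\mathbb Q^3$ and a cost $c_i$ that is a power of two. Consider sets*
$$N_j=\{i:e_i\ge w_j,\ c_i>\tau_j\},$$
*and let $y\ge0$ satisfy $\sum_{i\in N_j}y_i\ge\frac12$ for all $j$. A randomized polynomial time algorithm finds a set $F$ that meets every $N_j$ and has expected cost $O(W)$, where $W=\sum_ic_iy_i$.*

**Proof.** We may assume $y_i\le1$. Let $Q_0$ contain $\lfloor4ry_i\rfloor$ copies of each type $i$. Its cost is $c(Q_0)\le4rW$, and each $N_j$ contains at least $M_0=r$ copies. Let $M^*$ be a sufficiently large absolute constant.

*One round.* Suppose that each set not yet met by $F$ contains at least $M\ge M^*$ copies from $Q$. Put $M'=\lceil M/2-M^{2/3}\rceil$. Starting with $R=Q$, delete the copies from $R$ one at a time, as follows. Let $m$ be the number of copies of least cost in $R$, and let $h=|R|-m$.

- If $m<h/M^2$, delete a cheapest copy and add its type to $F$.
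- Otherwise $|R|\le2M^2m$. Consider the distinct sets $N_j\cap R$ that have exactly $M$ members and contain a cheapest copy. For such a set, all of $R$ satisfies the condition $c_i>\tau_j$. By Lemma 12, there are at most $18M^4m$ such sets. Some cheapest copy therefore lies in at most $18M^5$ of them. Delete it and make it *responsible* for these sets.

Let $h_t$ be the number of copies in $Q$ of cost greater than $2^t$. The first rule adds to $F$ a cost of at most $\sum_t2^th_t/M^2\le c(Q)/M^2$.

Next, put each copy of $Q$ in $Q'$ independently with probability $\frac12$. If a copy is responsible for a set with fewer than $M'$ members in $Q'$, add its type to $F$. By Hoeffding's inequality, this happens to a given copy with probability at most $18M^5e^{-2M^{1/3}}\le1/M^2$. So the round adds an expected cost of at most $2c(Q)/M^2$.

For a set $N_j$ not met before the round, consider the deletion that reduces $|N_j\cap R|$ from $M$ to $M-1$. The deleted copy was either added to $F$ or made responsible for this set. Hence, after the round, $N_j$ meets $F$ or contains at least $M'$ copies from $Q'$.

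*All rounds.* Repeat with $(Q',M')$ to obtain $(Q_t,M_t)$ for $t=1,2,\ldots$. As soon as $M_t<M^*$, add all types of $Q_t$ to $F$ and stop. Since $M_t\ge1$, every set is then met.

In each round,
$$\tfrac12M_t\left(1-2M_t^{-1/3}\right)\le M_{t+1}\le\tfrac12M_t .$$
For large $M^*$, the product of the factors $1-2M_t^{-1/3}$ is at least $\frac12$. Thus $M_t\ge2^{-t-1}r$ and $\mathbb E\,c(Q_t)=2^{-t}c(Q_0)\le8M_tW$. The expected cost of $F$ is at most $\sum_t16W/M_t+8M^*W=O(W)$. ■

**Theorem 14** *For three-dimensional vectors and for rectangles without rotations, with an arbitrary catalog, a randomized polynomial time algorithm finds a solution without augmentation whose expected cost is $O(\mathrm{OPT})$.*

**Proof.** Round the costs up to powers of two. For pairs with $s_j\le b_i$, let $a_{ij}=\max_ks_j^k/b_i^k$ for vectors, and $a_{ij}=s_j^1s_j^2/(b_i^1b_i^2)$ for rectangles. In a feasible bin these numbers sum to at most 3. Hence the following program, with variables $x_{ij}$ for these pairs only, has value $W\le2\,\mathrm{OPT}$:
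$$\min\sum_ic_iy_i\quad\text{s.t.}\quad\sum_ix_{ij}=1,\qquad\sum_ja_{ij}x_{ij}\le3y_i,\qquad0\le x_{ij}\le y_i. \tag{4}$$

We filter an optimal solution as in [17]. Put
$$\rho_j=2\sum_ic_ia_{ij}x_{ij},\qquad N_j=\{i:s_j\le b_i,\ c_ia_{ij}\le\rho_j\}.$$
Then $\sum_j\rho_j\le6W$, and Markov's inequality gives $\sum_{i\in N_j}y_i\ge\frac12$.

For rectangles, $N_j$ has the form required in Lemma 13, with
$$e_i=(b_i^1,\ b_i^2,\ b_i^1b_i^2/c_i),\qquad w_j=(s_j^1,\ s_j^2,\ s_j^1s_j^2/\rho_j),\qquad\tau_j=0 .$$

For vectors, first give a separate bin to each item $j$ that fits in a type of cost at most $\rho_j$. For every other item,
$$N_j=\{i:b_i/c_i\ge s_j/\rho_j,\ c_i>\rho_j\}.$$
Indeed, every type in which the item fits costs more than $\rho_j$, and the two conditions on the right imply $s_j\le b_i$. So Lemma 13 applies here too.

Compute $F$, and assign each remaining item $j$ to a type in $F\cap N_j$. Let $A_i$ be the sum of $a_{ij}$ over the items assigned to type $i$. For vectors, Next Fit on the numbers $a_{ij}$ uses at most $2A_i+1$ bins. For rectangles, NFDH forms shelves of total relative height at most $2A_i+1$, and Next Fit packs the shelves in at most $4A_i+3$ bins. In both cases the total cost is at most $4\sum_j\rho_j+3c(F)$, whose expectation is $O(W)$. ■

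## 8 Lower bounds

**Proposition 15** *Let $\rho<\frac32$ and $\beta\ge0$ be constants. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm for two-dimensional vectors without augmentation guarantees a cost of at most $\rho\,\mathrm{OPT}+\beta$, even when all costs are 1.*

**Proof.** Take an instance of PARTITION with numbers $a_j\in(0,1]$ that sum to 2, and an integer $D>1/\min_ja_j$. For $t=1,\ldots,m$, create a type of capacity $(D^t,D^{-t})$ and the items $a_j(D^t,D^{-t})$. These items fit only in type $t$. Thus $\mathrm{OPT}=2m$ if the numbers can be split evenly, and $\mathrm{OPT}\ge3m$ otherwise. For $m>\beta/(3-2\rho)$, the algorithm would distinguish the two cases. ■

**Proposition 16** *Unless $\mathcal P=\mathcal{NP}$, Theorem 9 does not extend to four-dimensional vectors, even when all costs are 1. Moreover, in four dimensions the program (4), with 4 in place of 3, has an unbounded integrality gap.*

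**Proof.** Consider the problem of covering $n$ points in the plane by a minimum number of given axis-parallel rectangles. We use the standard lifting to four dimensions (see [19]). Replace all coordinates by their ranks, and let $D=3n$. A point $(x,y)$ becomes the item $(D^{-x},D^x,D^{-y},D^y)$. A rectangle $[x_1,x_2]\times[y_1,y_2]$ becomes a type of cost 1 and capacity $n(D^{-x_1},D^{x_2},D^{-y_1},D^{y_2})$.

If point $j$ lies in rectangle $i$, then $s_j\le b_i/n$. Otherwise some coordinate of $s_j$ is at least three times that of $b_i$. So packings, even 2-augmented ones, correspond to covers. The covering problem is APX-hard [5], which proves the first claim.

A fractional cover gives a solution of (4) of the same cost. Pach and Tardos [19] construct, for arbitrarily small $\sigma>0$, families of rectangles in which $\Omega(\frac1\sigma\log\frac1\sigma)$ members are needed to cover all points that lie in at least a $\sigma$ fraction of the family. Uniform weights cover these points fractionally at cost $\frac1\sigma$. Taking one such point from each face of the arrangement proves the second claim. ■

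## 9 Concluding remarks

Epstein and Levin [10] suggested that a suitable structure of near-optimal solutions should carry approximation results from unweighted problems to weighted ones. Theorem 9 confirms this for the two standard forms of two-dimensional packing with augmentation. The proof uses only the elementary properties of fitting listed in Section 2 and a complete family of layouts. Proposition 16 shows that the same transfer fails for vectors in four dimensions, unless $\mathcal P=\mathcal{NP}$.

We leave three questions open. The first is the best ratio for two-dimensional vectors without augmentation, which our bounds place between $\frac32$ and 3. The second is whether Theorem 9 holds for three-dimensional vectors. The third is whether the running time, whose degree grows rapidly with $\frac1\varepsilon$, can be reduced to $f(\varepsilon)$ times a fixed polynomial.
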